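# Checking the Fit: Smoothness-Free Certificates for the Relative Risk in Deep Nonparametric Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for deep neural network estimators in the nonparametric Cox model assumes that training has come close to a global optimum, which the analyst cannot observe. We ask whether held-out data can confirm that a trained network has small population risk. We assume a bounded log relative risk and independent censoring, but no smoothness. First, we prove a dimension-free inequality that bounds the population risk of any score through its calibration error and the distance of its hazard ratios from rational numbers. We then turn this inequality into finite-sample risk certificates and confidence intervals for log-hazard ratios. For nonatomic covariates, valid procedures can shrink to zero if and only if the true relative risk is not supported on a lattice. Finally, we determine the optimal rates. Generically, the best certificate has order $\log\log n/\log n$, and the best interval length is the square root of this. For finitely many risk groups, the optimal rate is given up to constants by an explicit Diophantine expression in the hazard ratios.

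## 1 Introduction

Deep neural networks (DNNs) attain fast rates for compositional regression and risk functions when the empirical objective is nearly optimized (Schmidt-Hieber, 2020; Zhong et al., 2022). For the Cox partial likelihood, Ghosal, Meng and Li (2026) bound the expected population risk both above and below by the optimization gap, up to approximation and statistical errors. Their confidence intervals require this gap to be small, and so do those of Ghosal, Meng, Sun and Li (2026). Neither side of the comparison is observable: the gap involves the global optimizer, and the risk involves the truth. We ask whether a small risk can nevertheless be verified from data.

In the nonparametric version of the model of Cox (1972), the hazard of an event time $T_U$ given covariates $\mathbf X\in[0,1]^{p_0}$ is
$$\lambda(t\mid\mathbf X)=\lambda_0(t)\exp\{g_0(\mathbf X)\},\tag{1}$$
with $\lambda_0$ and $g_0$ unknown. Two profiles are compared through the log-hazard ratio
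$$\psi(\mathbf x,\mathbf x')=g_0(\mathbf x)-g_0(\mathbf x').$$
Given a trained $\hat g$, we seek an upper confidence bound for its risk and an interval for $\psi$. Both should remain valid however $\hat g$ was trained and however rough $g_0$ is.

Earlier work gives reasons for doubt. In binary regression with nonatomic covariates, smoothness-free intervals cannot shrink (Barber, 2020), because variation missed by the fit looks like noise. In (1), missed variation acts as a frailty. A frailty independent of the covariates is identifiable under moment conditions (Elbers and Ridder, 1982) and can be fitted (Kosorok et al., 2004), but the error of a network need not be independent of its output. Positive stable frailties (Hougaard, 1986) and covariate-dependent Lévy frailties (Aalen and Hjort, 2002) preserve proportional hazards exactly. Residual diagnostics (Lin et al., 1993) and recalibration (Jain et al., 2026) concern agreement between a fit and observed survival, and do not bound what the fit has missed.

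The frailties just mentioned are unbounded, whereas deep Cox theory places an envelope on $g_0$. We show that this envelope changes the answer, in three steps.

1. **Calibration-to-risk inequality.** A score with small calibration error has small population risk, unless its hazard ratios are all close to fractions with a small common denominator. In particular, an exactly calibrated score with one irrational hazard ratio equals $g_0$ up to a constant.

2. **Finite-sample certificates and intervals.** Estimating the calibration error gives a valid risk bound, and valid intervals for $\psi$ at a random pair of profiles. Validity needs no smoothness, bias or optimization condition, and the constants do not depend on $p_0$.

3. **Optimal rates.** We prove lower bounds for all valid procedures. They match the upper bounds for generic risk distributions and for every finite set of risk groups. Thus consistency can be verified, but a polynomial rate cannot.

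Several tools are borrowed. The case of exact calibration is a short step from the classical theory of zeros of entire characteristic functions (Lukacs, 1970). Zero-free regions are used quantitatively by Eremenko and Fryntov (2021), and logarithmic rates arise in the related problem of deconvolution with unknown noise variance (Matias, 2002). Our lower bounds use moment matching (Lepski et al., 1999) and a randomized regression function, as in Barber (2020). To our knowledge, the inequality, the certificates and the rates are new.

Section 2 defines the risk and the calibration error, and Section 3 gives the procedure. Section 4 states the results, Section 5 works out the two-group case, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Notation

We write $\mathbb I(\cdot)$ for an indicator, $\mathbb P_{\mathbf X}$ for the covariate law, and $\Lambda_0(t)=\int_0^t\lambda_0$. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on $F$ and $\varepsilon_0$ in Conditions 1 and 2 below. Unnumbered constants may change between occurrences. For $0<\epsilon\le1$, let $\kappa(\epsilon)\ge1$ solve $\kappa^\kappa=1/\epsilon$, and put
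$$\kappa_n=\kappa(n^{-1/2})\sim\frac{\log n}{2\log\log n}.$$

## 2 Preliminaries

### 2.1 Population Risk and Calibration

An observation is $(T,\Delta,\mathbf X)$, where $T=T_U\wedge T_C$, $\Delta=\mathbb I(T_U\le T_C)$, and the censoring time $T_C$ is at most the study length $\tau$. A *score* is a measurable function $g$ with $\|g\|_\infty\le F$. Its population risk is
$$R(g,g_0)=L_0(g_0)-L_0(g),\qquad L_0(g)=\mathbb E\big[\Delta\{g(\mathbf X)-\log S^{(0)}(T;g)\}\big],$$
where $S^{(0)}(t;g)=\mathbb E\{\mathbb I(T\ge t)e^{g(\mathbf X)}\}$.

Let $\theta=e^{g_0(\mathbf X)}$ and $Z=e^{g(\mathbf X)}$ be the true and fitted relative risks, and set $a=e^{-F}$, $b=e^F$. The *calibration error* of $g$ is
$$\mathcal E(g)=\sup_{t\le\tau}\ \min_{A\in[0,\infty]}\ \sup_{I}\Big|\mathbb P(T_U\ge t,\ Z\in I)-\mathbb E\{e^{-AZ}\mathbb I(Z\in I)\}\Big|,\tag{2}$$
where $I$ ranges over intervals. It vanishes when $T_U$ given $Z$ follows a Cox model with relative risk $Z$ and some baseline. Unlike the risk, it depends only on the law of $(Z,T_U)$.

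### 2.2 Lattices and Hidden Heterogeneity

For a nonempty compact $\mathcal Z\subset[a,b]$ with minimum $z_0$, an integer $q\ge1$ and a real $\kappa\ge1$, define
$$\delta_q(\mathcal Z)=\max_{z\in\mathcal Z}\operatorname{dist}(qz/z_0,\mathbb Z),\qquad
\omega_\kappa(\mathcal Z)=\max_{q\ge1}\ \min\Big\{\frac1q,\ \frac{\delta_q(\mathcal Z)^{-1/\kappa}}{\kappa}\Big\}.\tag{3}$$
Here $0^{-1/\kappa}=\infty$, and we set $\omega_\kappa(\emptyset)=1$. Taking $q=1$ shows that $1/\kappa\le\omega_\kappa\le1$.

We call $\mathcal Z$ a *lattice set* if $\mathcal Z\subset s\mathbb Z$ for some $s>0$. Its *order* $q_*$ is then the least $q$ with $\delta_q=0$. As $\kappa\to\infty$, $\omega_\kappa(\mathcal Z)$ decreases to $1/q_*$ for a lattice set and to zero otherwise.

The following examples show two ways in which a calibrated score can be wrong. In both, the extra randomness comes from covariates that the score ignores.

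**Example 1.** Suppose $N=qZ/z_0$ is always an integer. Let $\theta$ be $Z$ plus a sum of $N$ independent uniform variables on $[-h,h]$. Then
$$\mathbb E(e^{-u\theta}\mid Z)=e^{-Z\phi(u)},\qquad \phi(u)=u-\frac q{z_0}\log\frac{\sinh(hu)}{hu},$$
so $\mathcal E(g)=0$. If $h$ is a small multiple of $1/q$, then $\theta$ is bounded and $\operatorname{Var}(\theta\mid Z)\asymp1/q$.

**Example 2.** For arbitrary $Z$, let $\theta-Z/2$ given $Z$ be gamma with shape $Z/2$ and rate one. The first identity of Example 1 holds with $\phi(u)=\{u+\log(1+u)\}/2$. This construction is of the type in Aalen and Hjort (2002), and $\theta$ is unbounded.

## 3 Certifying a DNN Estimate via Held-Out Calibration

Let $\mathcal P$ be the class of models (1) satisfying Conditions 1 and 2. We observe $2n$ independent subjects. A score $\hat g$ with a *certificate* $\hat U$, or an interval $\mathrm{CI}$, is *valid* at level $\alpha$ if, respectively,
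$$\inf_{\mathcal P}\mathbb P\{R(\hat g,g_0)\le\hat U\}\ge1-\alpha,\qquad
\inf_{\mathcal P}\mathbb P\{\psi(\mathbf X,\mathbf X')\in\mathrm{CI}(\mathbf X,\mathbf X')\}\ge1-\alpha .$$
Here $\mathbf X,\mathbf X'$ are fresh independent draws from $\mathbb P_{\mathbf X}$. Coverage is therefore averaged over profiles, as in Barber (2020).

**Algorithm 1: Held-Out Certification**

1. **Training.** Fit a score $\hat g$ on $n$ subjects by any method, such as a network or a subsampled ensemble. Index the other subjects by $1,\dots,n$. Let $Z_i=e^{\hat g(\mathbf X_i)}$, and let $\mathbb P_n$ be the empirical law of $(Z_i,T_i,\Delta_i)$.

2. **Calibration error.** Let $\hat S(t)=\exp\big(-\sum_{i:T_i\le t}\Delta_i/\#\{j:T_j\ge T_i\}\big)$. Compute $\hat{\mathcal E}$ from (2), replacing the expectation by its empirical version and the probability by
$$\hat S(t)\,\mathbb P_n(T\ge t,Z\in I)/\mathbb P_n(T\ge t),\qquad 0/0:=0.$$

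3. **Well-populated scores.** Put $\epsilon_n=C_0\sqrt{\log n/n}$. For $\epsilon\in\{1,1/2,1/4,\dots\}$, let
$$\hat{\mathcal Z}_\epsilon=\big\{Z_i:\ \mathbb P_n(|Z-Z_i|\le\epsilon)\ge\epsilon_n+(\hat{\mathcal E}+\epsilon_n)/\epsilon\big\}.$$

4. **Certificate.** Return $\hat U=C_1\min_\epsilon\omega_{\kappa(\epsilon)}(\hat{\mathcal Z}_\epsilon)$.

5. **Confidence interval.** Return $\mathrm{CI}(\mathbf x,\mathbf x')=\hat g(\mathbf x)-\hat g(\mathbf x')\pm(C_2\hat U/\alpha)^{1/2}$.

Only $\epsilon>\epsilon_n$ and $q\le\kappa(\epsilon)$ need to be examined. The minimization over $A$ is one-dimensional and quasi-convex. No network is refitted.

## 4 Theoretical Results

**Condition 1.** The function $g_0$ is measurable and $\|g_0\|_\infty\le F$.

**Condition 2.** The censoring time is independent of $(T_U,\mathbf X)$. For a given $\varepsilon_0\in(0,1/2)$, we have $\mathbb P(T_C=\tau)\ge\varepsilon_0$ and $\varepsilon_0\le\Lambda_0(\tau)\le1/\varepsilon_0$.

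Condition 1 excludes Example 2. Condition 2 is stronger than conditionally independent censoring, and Theorem 4 shows that conditional independence would not suffice. The covariate law is unrestricted. The usual normalization $g_0(\mathbf 0)=0$ plays no role in the upper bounds, and in the lower bounds it can be imposed by changing one function value.

**Theorem 1 (Calibration-to-Risk Inequality).** *Assume Conditions 1 and 2. Let $g$ be a score, $0<\epsilon\le1$, and $\mathcal Z\subset[a,b]$ a compact set. Suppose that every $z\in\mathcal Z$ satisfies*
$$\mathbb P(|Z-z|\le\epsilon)>0\quad\text{and}\quad\mathcal E(g)\le\epsilon\,\mathbb P(|Z-z|\le\epsilon).$$
*Then*
$$R(g,g_0)\le C_1\,\omega_{\kappa(\epsilon)}(\mathcal Z).$$

The risk is comparable to $\operatorname{Var}\{g(\mathbf X)-g_0(\mathbf X)\}$ (Lemma 1). Taking $\mathcal Z$ to be the support of $Z$ and letting $\epsilon\to0$ therefore gives the following.

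**Corollary 1 (Exact Calibration).** *Assume Conditions 1 and 2, and let $\mathcal E(g)=0$. If the support of $Z$ is not a lattice set, then $g-g_0$ is almost surely constant. If it is a lattice set of order $q_*$, then $R(g,g_0)\le C_1/q_*$.*

Example 1 attains the order $1/q_*$. Since the score may ignore components of $\mathbf X$, the corollary also covers unmeasured covariates with bounded effect, however they depend on the measured ones.

**Theorem 2 (Validity and Oracle Bound).** *There are constants $C_0,C_2,C_3,C$ such that, for $n\ge2/\alpha$, the certificate and the interval of Algorithm 1 are valid. Moreover, under every model in $\mathcal P$, with probability at least $1-1/n$,*
$$R(\hat g,g_0)\le\hat U\le C\,\omega_{\kappa(\epsilon)}(\mathcal Y)$$
*simultaneously for all $0<\epsilon\le1$ and compact $\mathcal Y\subset[a,b]$ satisfying*
$$\epsilon\,\mathbb P(|\theta-y|\le\epsilon)\ge C_3\{R(\hat g,g_0)^{1/2}+\epsilon_n\}\quad\text{for all }y\in\mathcal Y.\tag{4}$$

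On this event, no other score improves the population partial likelihood by more than $\hat U$. The certificate also controls the expected optimization gap $\mathcal Q_n(\hat g)$. Under their conditions, Theorem 2 of Ghosal, Meng and Li (2026) bounds $\mathcal Q_n(\hat g)$ by $2\mathbb ER(\hat g,g_0)$ plus a statistical error, and here $\mathbb ER(\hat g,g_0)\le\mathbb E\hat U+C/n$.

To obtain rates, let $\Theta$ be the support of $\theta$ and define
$$\Omega_n=\omega_{\kappa_n}(\Theta).$$
Call a number $\rho$ *generic* if there is $M<\infty$ with $\operatorname{dist}(q\rho,\mathbb Z)\ge e^{-Mq}$ for all $q\ge1$.

**Condition 3.** The hazard ratio $\exp|\psi(\mathbf X,\mathbf X')|$ is generic with positive probability.

By the Borel–Cantelli lemma, Lebesgue-almost every number is generic. Condition 3 thus holds whenever the law of $g_0(\mathbf X)$ has a nonzero absolutely continuous part.

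**Corollary 2 (Size of the Certificate).** *Assume Conditions 1 and 2.*

*(i) If $\Theta$ is not a lattice set and $R(\hat g,g_0)=o_p(1)$, then $\hat U=o_p(1)$.*

*(ii) If Condition 3 holds and $R(\hat g,g_0)=O_p(n^{-\gamma})$ for some $\gamma>0$, then $\hat U=O_p(\log\log n/\log n)$.*

*(iii) Suppose every point of $\Theta$ has probability at least a fixed $\pi_0>0$, and $R(\hat g,g_0)=O_p(n^{-1}\log^\mu n)$ for some $\mu\ge0$. Then $\hat U\le C\Omega_n$ with probability tending to one. The model may vary with $n$.*

In each case the interval has length of order $\hat U^{1/2}$. The quality of training affects this length but not the coverage. The next result shows that no valid procedure does better, even one whose score happens to equal $g_0$.

**Theorem 3 (Lower Bound).** *Fix $F_0<F$ and $\beta>0$. There are $c>0$ and $n_0$, depending only on $F,F_0,\varepsilon_0,\beta$, with the following property. Let $P\in\mathcal P$ have nonatomic $\mathbb P_{\mathbf X}$, $\|g_0\|_\infty\le F_0$ and $\Lambda_0(\tau)\le1/(2\varepsilon_0)$. For $n\ge n_0$, every valid pair $(\hat g,\hat U)$ and every valid interval satisfy, under $P$,*
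$$\mathbb P(\hat U\ge c\,\Omega_n)\ge1-2\alpha-\beta,\qquad
\mathbb P\{\operatorname{length}\mathrm{CI}(\mathbf X,\mathbf X')\ge c\,\Omega_n^{1/2}\}\ge1-2\alpha-\beta .$$

The bound holds at each such $P$, and it matches all three parts of Corollary 2. For a lattice set, $\Omega_n\ge1/q_*$, so the lattice restriction in (i) is necessary. We always have $\Omega_n\ge1/\kappa_n$, so the rate in (ii) is optimal. In (iii), the two bounds agree up to constants.

Smoothness does not help a check that sees the covariates only through a fixed score. Indeed, for the linear functions $g=F(x_1-x_2)$ and $g_0=F(x_3-x_4)$, every law of $(Z,\theta)$ on $[a,b]^2$ arises from some $\mathbb P_{\mathbf X}$. This includes the laws used to prove Theorem 3.

**Theorem 4 (Covariate-Dependent Censoring).** *Enlarge $\mathcal P$ by requiring only that $T_C$ and $T_U$ be independent given $\mathbf X$, with $\mathbb P(T_C=\tau\mid\mathbf X)\ge\varepsilon_0$. Let $P$ be as in Theorem 3, with censoring hazard $\eta\lambda_0(t)$ on $[0,\tau)$ for a sufficiently small $\eta>0$. For procedures valid over the enlarged class, Theorem 3 holds with $\eta^2$ in place of $\Omega_n$.*

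## 5 An Illustration with Two Risk Groups

Let the population consist of two groups of equal probability with hazard ratio $\rho>1$. Then $\delta_q=\operatorname{dist}(q\rho,\mathbb Z)$, and (3) gives the following orders.

| Hazard ratio $\rho$ | Optimal certificate | Optimal interval length |
|---|---|---|
| $p/q$ in lowest terms, fixed | $1/q$ | $q^{-1/2}$ |
| $2+n^{-\gamma}$, $\gamma\ge1/2$ | $1$ | $1$ |
| $2+n^{-\gamma}$, $0<\gamma<1/2$ | $\kappa_n^{2\gamma-1}$ | $\kappa_n^{\gamma-1/2}$ |
| $\sqrt2$, or any generic number | $\kappa_n^{-1}$ | $\kappa_n^{-1/2}$ |

For the middle rows, $\delta_q=qn^{-\gamma}$ when $q\le\kappa_n$ and $n$ is large, and $n^{1/\kappa_n}=\kappa_n^2$. The maximum in (3) is then attained at $q=1$. Thus every power of $\log\log n/\log n$ between zero and one occurs as an optimal rate.

## 6 Conclusion

In the bounded Cox model with independent censoring, held-out data can establish that a trained network is consistent, in any dimension and without smoothness. Lattice-valued relative risks are the only exception.

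The attainable precision is low, as $\kappa_n<5$ even at $n=10^6$. We have not optimized the constants, and Algorithm 1 serves mainly to show that the lower bound is sharp. In practice, Theorem 3 means that passing calibration and proportional hazards diagnostics does not verify the polynomial risk bounds on which Wald-type inference rests.

Two questions remain open. We have not matched the rates for infinitely supported risk distributions that violate Condition 3, although the lattice dichotomy covers them. We also have not determined the best certificate for a score whose risk stays bounded away from zero.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** *Let $h=g(\mathbf X)-g_0(\mathbf X)$ and $m=e^{-\mathbb Eh}\in[a/b,b/a]$. Then*
$$c\operatorname{Var}(h)\le R(g,g_0)\le C\operatorname{Var}(h),\qquad \mathcal E(g)+\mathbb E|\theta-mZ|\le CR(g,g_0)^{1/2}.$$
*The first statement also holds in the enlarged class of Theorem 4.*

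*Proof.* The first statement is the usual curvature bound; see Zhong et al. (2022). Let $\mathbb E_t$ refer to the law of $\mathbf X$ given an observed failure at $t$. Its density with respect to $\mathbb P_{\mathbf X}$ is proportional to $\theta e^{-\theta\Lambda_0(t)}\mathbb P(T_C\ge t\mid\mathbf X)$, and so lies in $[c,C]$. Since $S^{(0)}(t;g)/S^{(0)}(t;g_0)=\mathbb E_te^h$,
$$R(g,g_0)=\mathbb E\{\Delta(\log\mathbb E_Te^h-\mathbb E_Th)\},\qquad \log\mathbb E_te^h-\mathbb E_th=\int_0^1(1-s)\operatorname{Var}_{t,s}(h)\,ds.$$
Here $\operatorname{Var}_{t,s}$ is the variance after a further tilt by $e^{sh}$. The tilted density also lies in $[c,C]$, so $\operatorname{Var}_{t,s}(h)\asymp\operatorname{Var}(h)$. As $\mathbb P(\Delta=1)\ge c$, the first statement follows.

Next, $|\theta-mZ|\le C|h-\mathbb Eh|$. Choosing $A=m\Lambda_0(t)$ in (2) gives $\mathcal E(g)\le\Lambda_0(\tau)\mathbb E|\theta-mZ|$. ∎

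**Lemma 2.** *(a) If $1\le\kappa'\le\kappa$ and $(\kappa-\kappa')\log\kappa\le A\kappa$, then $\omega_{\kappa'}(\mathcal Z)\le C_A\omega_\kappa(\mathcal Z)$, where $C_A$ depends only on $A$. The hypothesis holds for $\kappa=\kappa(\epsilon)$ and $\kappa'=\kappa(\epsilon')$ whenever $\epsilon\le\epsilon'\le e^{A\kappa}\epsilon$.*

*(b) Let $\kappa=\kappa(\epsilon)$ and $m\in[a/b,b/a]$. If every point of $\mathcal Y$ is within $2\epsilon$ of $m\mathcal Z$, then $\omega_\kappa(\mathcal Z)\le C\omega_\kappa(\mathcal Y)$.*

*Proof.* (a) Let $q$ attain $\omega'=\omega_{\kappa'}(\mathcal Z)$. Then $1/q\ge\omega'$. Since $\kappa'\omega'\le\kappa$,
$$\delta_q^{-1/\kappa}\ge(\kappa'\omega')^{\kappa'/\kappa}\ge\kappa'\omega'\kappa^{-(1-\kappa'/\kappa)}\ge e^{-A}\kappa'\omega'.$$
Thus $\omega'\le e^A(\kappa/\kappa')\omega_\kappa$. The ratio $\kappa/\kappa'$ is at most 2 if $\log\kappa\ge2A$, and at most $e^{2A}$ otherwise. The last assertion follows from $(\kappa-\kappa')\log\kappa\le\kappa\log\kappa-\kappa'\log\kappa'=\log(\epsilon'/\epsilon)$.

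(b) We may assume $\mathcal Y\neq\emptyset$. Let $q$ attain $\omega=\omega_\kappa(\mathcal Z)$. Then $q\le1/\omega\le\kappa$, and both $\delta_q(\mathcal Z)$ and $\epsilon$ are at most $(\kappa\omega)^{-\kappa}$. Put $s=mz_0/q$. For each $y\in\mathcal Y$, the number $y/s$ is within
$$d=\delta_q(\mathcal Z)+Cq\epsilon\le C\kappa(\kappa\omega)^{-\kappa}$$
of an integer. Let $y_0=\min\mathcal Y$, and let $j\le Cq$ be an integer nearest to $y_0/s$.

If $j=0$, then $d\ge y_0/s\ge c$, so $\omega\le C/\kappa\le C\omega_\kappa(\mathcal Y)$. If $j\ge1$, the identity $jy/y_0=y/s+(j-y_0/s)y/y_0$ gives $\delta_j(\mathcal Y)\le(1+b/a)d$. The $j$th term in the definition of $\omega_\kappa(\mathcal Y)$ is then at least $\omega/C$. ∎

**Lemma 3.** *Let $n\ge2$ and let $C_0$ be large enough. Conditionally on $\hat g$, with probability at least $1-1/n$,*
$$|\hat{\mathcal E}-\mathcal E(\hat g)|\le\epsilon_n,\qquad\sup_I|\mathbb P_n(Z\in I)-\mathbb P(Z\in I)|\le\epsilon_n.$$

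*Proof.* By the Vapnik–Chervonenkis inequality, with this probability $|\mathbb P_n-\mathbb P|\le d_n=C\sqrt{\log n/n}$ on all rectangles in $(Z,T,\Delta)$. Let $H(t)=\mathbb P(T\ge t)$ and $H_1(t)=\mathbb P(T\le t,\Delta=1)$, with empirical versions $\hat H,\hat H_1$. On $[0,\tau]$ we have $H\ge h_0=\varepsilon_0e^{-b/\varepsilon_0}$. If $d_n>h_0/2$, a large $C_0$ makes $\epsilon_n\ge1$ and the claim is trivial. Assume $d_n\le h_0/2$.

Independent censoring gives
$$\mathbb P(T_U\ge t,Z\in I)=\exp\Big(-\int_0^t\frac{dH_1}H\Big)\frac{\mathbb P(T\ge t,Z\in I)}{H(t)}.$$
Algorithm 1 uses the empirical version of the right side. The error in the ratio is at most $Cd_n$. The error in the integral is at most
$$\int_0^t|\hat H^{-1}-H^{-1}|\,d\hat H_1+\Big|\int_0^tH^{-1}\,d(\hat H_1-H_1)\Big|\le Cd_n,$$
because the superlevel sets of $H^{-1}$ on $[0,t]$ are intervals. For the same reason, the empirical mean of $e^{-AZ}\mathbb I(Z\in I)$ has error at most $d_n$. All bounds are uniform in $t,A,I$. ∎

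**Lemma 4.** *Let $0<\ell\le1$, $K\ge1$ and $m_0,\dots,m_K\in\mathbb R$. There is a function $p$ supported on $[-\ell,\ell]$, linear in $(m_j)$, with $\int y^jp(y)\,dy=m_j$ for $j\le K$ and $\|p\|_\infty\le C_\ell^K\max_j|m_j|$. The constant $C_\ell$ depends only on $\ell$.*

*Proof.* Write the Legendre polynomials as $P_i(x)=\sum_jc_{ij}x^j$. They satisfy $|P_i|\le1$ on $[-1,1]$, and their three-term recurrence gives $\sum_j|c_{ij}|\le3^i$. On $[-\ell,\ell]$, take
$$p(y)=\sum_{i=0}^K\frac{2i+1}{2\ell}P_i(y/\ell)\sum_jc_{ij}\ell^{-j}m_j.$$
Orthogonality gives the moments, and the coefficient bounds give the norm bound. ∎

## Appendix B. Proof of Theorem 1

The risk is bounded by Lemma 1, and $\omega_\kappa\ge1/\kappa$. We may therefore assume that $\mathcal Z$ is nonempty and that $\epsilon$ is below a small constant. Put $k=\lfloor\kappa(\epsilon)\rfloor\ge3$ and $\omega=\omega_k(\mathcal Z)$. Then $\epsilon\le k^{-k}$, and by Lemma 2(a) it suffices to prove $R(g,g_0)\le C\omega$.

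**Step 1: Laplace transforms.** Every $u\in[0,\varepsilon_0]$ equals $\Lambda_0(t)$ for some $t\le\tau$. Hence there is $A(u)$ with
$$\sup_I\big|\mathbb E\{(e^{-u\theta}-e^{-A(u)Z})\mathbb I(Z\in I)\}\big|\le\mathcal E(g)\le\epsilon.\tag{5}$$
For $z\in\mathcal Z$ and $w\in\mathbb C$, let $\mathcal L_z(w)=\mathbb E(e^{-w\theta}\mid|Z-z|\le\epsilon)$, and write $\mathcal L=\mathcal L_{z_0}$. These functions are entire, equal one at zero, and are bounded by $e^{b|w|}$.

The map $y\mapsto e^{-Ay}$ is $1/a$-Lipschitz on $[a,b]$ for every $A$. So (5) and the hypothesis give $|\mathcal L_z(u)-e^{-A(u)z}|\le C\epsilon$. Since $\mathcal L_z(u)\ge e^{-b}$,
$$|\log\mathcal L_z(u)+A(u)z|\le C\epsilon,\qquad0\le u\le\varepsilon_0.\tag{6}$$
Fix $z\in\mathcal Z$ and let $\rho=z/z_0$. Then $D=\log\mathcal L_z-\rho\log\mathcal L$ satisfies $|D|\le C\epsilon$ on $[0,\varepsilon_0]$.

**Step 2: extrapolation.** Consider the entire function
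$$W=\mathcal L_z'\mathcal L-\rho\mathcal L'\mathcal L_z,$$
which equals $\mathcal L\mathcal L_zD'$ on the real line. It is the Laplace transform of a signed measure on $[0,2b]$ with total variation at most $C$. Thus $|W^{(k)}(w)|\le C(2b)^ke^{2b|w|}$.

Split $[0,\varepsilon_0]$ into $2k$ equal intervals, and apply the mean value theorem to $D$ on every other one. This gives points $u_1<\dots<u_k$ with
$$|W(u_l)|\le Ck\epsilon,\qquad|u_l-u_j|\ge|l-j|\varepsilon_0/(2k).$$
Let $1\le r\le k$ and $|w|\le2r$. Lagrange interpolation at these points, with the Hermite–Genocchi form of the remainder, yields
$$|W(w)|\le Ck\epsilon\sum_{l=1}^k\frac{(6rk/\varepsilon_0)^{k-1}}{(l-1)!\,(k-l)!}+\frac{(3r)^k}{k!}C(2b)^ke^{4br}\le\Big(\frac{Cr}k\Big)^k.\tag{7}$$
The last step uses $\epsilon\le k^{-k}$, $k!\ge(k/e)^k$ and $r\le k$.

**Step 3: zeros force rational approximations.** We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|w|\le2es$ with $f(0)=1$, and let $0<\eta\le3e/2$. Then
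$$\log|f(w)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|v|=2es}|f(v)|$$
on $|w|\le s$, outside discs whose radii sum to at most $4\eta s$.

Take $f=\mathcal L$, $s=2r$ and $\eta=1/32$. The diameters of the discs sum to at most $r/2$. Hence there is $r'\in[r,2r]$ with $|\mathcal L|\ge e^{-Cr}$ on $|w|=r'$. Let $q$ be the number of zeros of $\mathcal L$ inside this circle, counted with multiplicity. Jensen's formula gives $q\le2ebr$. Neither $r'$ nor $q$ depends on $z$.

Along $w=r'e^{i\varphi}$, $0\le\varphi\le2\pi$, define $G(\varphi)=\mathcal L_z(w)\mathcal L(w)^{-\rho}$, using the continuous branch that is positive at $\varphi=0$. By the argument principle,
$$G(2\pi)=e^{-2\pi i\rho q}G(0).$$
We have $G(0)\ge e^{-2br}$. By (7) and $r\le k$,
$$|G'(\varphi)|=r'|W(w)|\,|\mathcal L(w)|^{-\rho-1}\le(Cr/k)^k.$$
Since $|e^{-2\pi ix}-1|\ge4\operatorname{dist}(x,\mathbb Z)$, we obtain $\operatorname{dist}(q\rho,\mathbb Z)\le(Cr/k)^k$. This holds for every $z\in\mathcal Z$. So for a constant $C_4\ge1$, either $q=0$ or
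$$1\le q\le C_4r\quad\text{and}\quad\delta_q(\mathcal Z)\le(C_4r/k)^k.$$
By (3), the second alternative implies $\omega\ge1/(C_4r)$.

Now choose $r=1/(2C_4\omega)$, which is at most $k$. If $r<1$, then $\omega\ge c$ and the theorem is trivial. Otherwise the second alternative is impossible, and $\mathcal L$ has no zero in $|w|<r$.

**Step 4: the variance in one stratum.** On $|w|<r$, the function $\log\mathcal L$ is holomorphic, vanishes at zero, and has real part at most $br$. Carathéodory's inequality bounds its second Taylor coefficient by $2br/r^2$. Hence $\phi=-z_0^{-1}\log\mathcal L$ satisfies
$$|\phi''(0)|\le4b/(ar)\le C\omega.\tag{8}$$

**Step 5: the whole population.** On $[0,\varepsilon_0]$, the first three derivatives of $\phi$ are bounded, being bounded multiples of cumulants of laws on $[a,b]$. By (6), $|A(u)-\phi(u)|\le C\epsilon$. For $j=0,1$, put
$$B_j(u)=\mathbb E\{Z^j(e^{-u\theta}-e^{-\phi(u)Z})\}.$$
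Then $B_j(0)=0$ and $|B_j'''|\le C$. By (5) and $Z=\int_0^b\mathbb I(Z>s)\,ds$, also $|B_j|\le C\epsilon$ on $[0,\varepsilon_0]$. Evaluating the Taylor expansion at $\epsilon^{1/3}$ and $2\epsilon^{1/3}$ gives
$$|B_j'(0)|+|B_j''(0)|\le C\epsilon^{1/3}\le C/k\le C\omega.$$
With $m=\phi'(0)\in[a/b,b/a]$, direct differentiation and (8) show that
$$\mathbb E(\theta-mZ)^2=B_0''(0)+2mB_1'(0)-\phi''(0)\mathbb EZ\le C\omega.$$
Both $\theta$ and $mZ$ are bounded away from zero. Therefore $\operatorname{Var}(\log Z-\log\theta)\le C\omega$, and Lemma 1 completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Condition on $\hat g$, write $R=R(\hat g,g_0)$, and work on the event of Lemma 3. Every $z\in\hat{\mathcal Z}_\epsilon$ satisfies
$$\epsilon\,\mathbb P(|Z-z|\le\epsilon)\ge\hat{\mathcal E}+\epsilon_n\ge\mathcal E(\hat g),$$
and the middle term is positive. Theorem 1 gives $R\le\hat U$.

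The mean squared error of $\hat g(\mathbf X)-\hat g(\mathbf X')$ for $\psi(\mathbf X,\mathbf X')$ is $2\operatorname{Var}(\hat g-g_0)\le C\hat U$. For large $C_2$, Markov's inequality bounds the conditional noncoverage by $\alpha/2$. Since $1/n\le\alpha/2$, both procedures are valid.

Now let $(\epsilon,\mathcal Y)$ satisfy (4). Because $\hat U\le C_1$, we may assume $\mathcal Y\ne\emptyset$ and $\epsilon\le a/(8b)$. Choose a dyadic $\epsilon'\in[4b\epsilon/a,8b\epsilon/a]$. Let $e_n=R^{1/2}+\epsilon_n$, and take $m$ from Lemma 1. For $y\in\mathcal Y$, the interval $I_y=\{z:|mz-y|\le2\epsilon\}$ has length at most $\epsilon'$. By Markov's inequality and Lemma 1,
$$\mathbb P_n(Z\in I_y)\ge\mathbb P(|\theta-y|\le\epsilon)-\mathbb P(|\theta-mZ|>\epsilon)-\epsilon_n\ge(C_3-C)e_n/\epsilon.$$
The threshold defining $\hat{\mathcal Z}_{\epsilon'}$ is at most $Ce_n/\epsilon$, since $\hat{\mathcal E}\le Ce_n$. For large $C_3$, the interval $I_y$ therefore contains some $Z_i$, and this $Z_i$ belongs to $\hat{\mathcal Z}_{\epsilon'}$. The two parts of Lemma 2 give
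$$\hat U\le C_1\omega_{\kappa(\epsilon')}(\hat{\mathcal Z}_{\epsilon'})\le C\omega_{\kappa(\epsilon)}(\hat{\mathcal Z}_{\epsilon'})\le C\omega_{\kappa(\epsilon)}(\mathcal Y).\qquad∎$$

**Proof of Corollary 2.** (i) Fix $\epsilon$ and take $\mathcal Y=\Theta$. By compactness, $\inf_{y\in\Theta}\mathbb P(|\theta-y|\le\epsilon)>0$. Hence (4) holds with probability tending to one. Finally, $\omega_{\kappa(\epsilon)}(\Theta)\to0$ as $\epsilon\to0$.

(ii) By the differentiation theorem for measures, $\liminf_{\epsilon\to0}\mathbb P(|\theta-y|\le\epsilon)/\epsilon>0$ for almost every $y$ under the law of $\theta$. Condition 3 provides two such points $y<y'$ with $y'/y$ generic, say with constant $M$. For $\mathcal Y=\{y,y'\}$ and $q\le\kappa$, we have $\delta_q^{-1/\kappa}\le e^M$. Thus $\omega_\kappa(\mathcal Y)\le e^M/\kappa$. With $\epsilon=n^{-(\gamma\wedge1)/5}$, condition (4) holds with probability tending to one, and $\kappa(\epsilon)/\kappa_n$ has a positive limit.

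(iii) Take $\mathcal Y=\Theta$ and $\epsilon=n^{-1/2}\log^{\mu+1}n$. Then (4) holds with probability tending to one. For large $n$ we have $\log^{\mu+1}n\le e^{\kappa_n}$, so Lemma 2(a) gives $\omega_{\kappa(\epsilon)}(\Theta)\le C\Omega_n$. ∎

## Appendix D. Proofs of Theorems 3 and 4

Constants may now also depend on $F_0$. Put $\bar u=1/\varepsilon_0$ and $\eta_0=\min\{1,e^{-F_0}-a,b-e^{F_0}\}$. The following proposition constructs bounded frailties that almost preserve proportional hazards.

**Proposition 1.** *Let $\Theta\subset[e^{-F_0},e^{F_0}]$ be nonempty and compact, and let the integer $K$ exceed a constant. There are probability densities $f_z$ on $[-\eta_0,\eta_0]$, measurable in $z\in\Theta$, and a function $\phi$ holomorphic on $|w|\le\bar u+1$, with the following properties. We have $\phi(0)=0$ and $1/2\le\phi'\le1$ on $[0,\bar u]$, and for all $z\in\Theta$,*
$$\|f_z\|_\infty\le C\omega_K(\Theta)^{-1/2},\qquad
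\sup_{|w|\le\bar u+1}\Big|\int e^{-w(z+y)}f_z(y)\,dy-e^{-z\phi(w)}\Big|\le\Big(\frac CK\Big)^K.\tag{9}$$

*Proof.* Let $q$ attain $\omega=\omega_K(\Theta)$, so that $q\le1/\omega$ and $\delta_q\le(K\omega)^{-K}$. Let $z_0=\min\Theta$, and let $B\ge2(\bar u+1)/a$ be a constant. Until $B$ is fixed below, the constants $C$ do not depend on it.

*Case 1: $\omega\ge2B/K$.* Choose a multiple $Q$ of $q$ in $[B/\omega,2B/\omega]$. Then $B\le Q\le K$. Let $s_z=Qz/z_0$, and let $N_z$ be the nearest integer. We have $Q\le N_z\le2bQ/a$ and
$$|s_z-N_z|\le(Q/q)\delta_q\le\bar\delta:=K\{Q/(BK)\}^K.$$
Put $\ell=\eta_0a/(4b)$ and $h=2\ell/Q\le1/Q$, so that $2\ell\le N_zh\le\eta_0$. Define
$$M(w)=\frac{\sinh(hw)}{hw},\qquad\phi(w)=w-\frac Q{z_0}\log M(w).$$
On $|w|\le Q$ we have $|M-1|<1/5$, so $\log M$ is holomorphic and bounded by one. For $u\ge0$ we have $0\le(\log M)'(u)\le h^2u$, which gives the bounds on $\phi'$.

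Let $f_z^0$ be the density of a sum of $N_z$ independent uniforms on $[-h,h]$. Its Laplace transform is $M^{N_z}$. Fourier inversion gives $f_z^0\le C/(h\sqrt{N_z})\le C\sqrt Q$. The density is symmetric and unimodal, and it gives mass at least $4^{-N_z}$ to $[N_zh/2,N_zh]$. Hence
$$f_z^0\ge4^{-N_z}\ge C^{-K}\quad\text{on }[-\ell,\ell].$$

Write $M^{s_z}-M^{N_z}=\sum_{j\ge0}d_jw^j$, where $d_0=0$. This function is bounded by $C^K\bar\delta$ on $|w|\le Q$, so $|d_j|\le C^K\bar\delta Q^{-j}$. For $j\le K$, the numbers $m_j=(-1)^jj!\,d_j$ therefore satisfy
$$|m_j|\le C^K\bar\delta(K/Q)^K\le(C/B)^K.$$
Lemma 4 gives $p_z$ on $[-\ell,\ell]$ with these moments and $|p_z|\le(C/B)^K$. Fix $B$ so large that $|p_z|\le f_z^0$. Then $f_z=f_z^0+p_z$ is a probability density, and $f_z\le2f_z^0\le C\omega^{-1/2}$.

The Laplace transform of $f_z$ and the function $M^{s_z}$ have the same Taylor coefficients through order $K$. Since $\int|p_z|\le1$ and $(\bar u+1)/Q\le1/2$, their difference on $|w|\le\bar u+1$ is at most
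$$\sum_{j>K}\frac{(\bar u+1)^j}{j!}+C^K\bar\delta\sum_{j>K}\Big(\frac{\bar u+1}Q\Big)^j\le\Big(\frac CK\Big)^K.$$
Multiplying by $e^{-wz}$ proves (9), because $e^{-wz}M^{s_z}=e^{-z\phi}$.

*Case 2: $\omega<2B/K$.* Let $v=1/(B'K)$ for a constant $B'\ge2\pi b$, and let $\phi(w)=w-vw^2/2$. The bounds on $\phi'$ hold for large $K$. Let $\nu_z$ be the $N(0,zv)$ density, and put $m_j=\int_{|y|>\eta_0}y^j\nu_z(y)\,dy$.

For $j\le K$, the $2j$th moment of $\nu_z$ is at most $(2Kzv)^j\le1$. The Cauchy–Schwarz inequality thus gives $|m_j|\le2e^{-\eta_0^2/(4zv)}$. On $[-\eta_0/2,\eta_0/2]$ we have $\nu_z\ge e^{-\eta_0^2/(8zv)}$. Lemma 4 with $\ell=\eta_0/2$ gives $p_z$ with moments $m_j$ and
$$|p_z|\le2C^Ke^{-\eta_0^2B'K/(8b)}\nu_z\le\nu_z,$$
once $B'$ is large.

Then $f_z=\nu_z\mathbb I_{[-\eta_0,\eta_0]}+p_z$ is a probability density with $f_z\le C\sqrt K\le C\omega^{-1/2}$. Its Laplace transform agrees with $e^{zvw^2/2}$ through order $K$, and both functions are bounded by $e^K$ on $|w|\le K$. By the Schwarz lemma, they differ by at most $2e^K\{(\bar u+1)/K\}^{K+1}$ on $|w|\le\bar u+1$. Multiplying by $e^{-wz}$ proves (9). ∎

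**Proof of Theorem 3.** Write $Z=e^{g_0(\mathbf X)}$ for the relative risk under $P$. Apply Proposition 1 with $K=\lceil\kappa_n+A\kappa_n/\log\kappa_n\rceil$. For large $n$, we have $K\le2\kappa_n$ and $K^K\ge\kappa_n^K\ge\sqrt n\,e^{A\kappa_n}$. A large constant $A$ therefore makes the error in (9) at most $e^{-\kappa_n}n^{-1/2}$. By Lemma 2(a), $\|f_z\|_\infty\le C\Omega_n^{-1/2}$.

*An indistinguishable frailty model.* Set $\tilde\Lambda=\phi^{-1}\circ\Lambda_0$ on $[0,\tau]$. This is well defined because $\phi(\bar u)\ge\bar u/2\ge\Lambda_0(\tau)$. It is absolutely continuous and satisfies $\Lambda_0\le\tilde\Lambda\le2\Lambda_0$, so it is allowed by Condition 2.

Let $Y$ given $\mathbf X$ have density $f_Z$. Let $\bar P$ be the law of one observation with cumulative hazard $(Z+Y)\tilde\Lambda$, where $Y$ is unobserved and the covariate and censoring laws are those of $P$.

For a censored observation, $d\bar P/dP$ is the ratio of the two functions compared in (9), evaluated at $z=Z$ and $w=\tilde\Lambda(T)$. For a failure, it is the ratio of their derivatives. The denominators are bounded away from zero. By (9) and Cauchy's estimate,
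$$|d\bar P/dP-1|\le Ce^{-\kappa_n}n^{-1/2}.$$
Consequently $\chi^2(\bar P^{2n},P^{2n})\le\exp(Ce^{-2\kappa_n})-1$. For $n\ge n_0$, the total variation distance between these laws is at most $\beta/2$.

The variable $V=\log(1+Y/Z)$ has density at most $C\Omega_n^{-1/2}$. If $V'$ is an independent copy, it follows that
$$\operatorname{Var}(V)\ge c'\Omega_n,\qquad\mathbb P(|V-V'|<c\,\Omega_n^{1/2})\le Cc\quad\text{for all }c>0.\tag{10}$$

*Reduction to Cox models.* Since $\mathbb P_{\mathbf X}$ is nonatomic, the cube can be partitioned into $J$ sets of probability $1/J$. Draw independent uniform variables $\xi_1,\dots,\xi_J$ on $(0,1)$. For $\mathbf x$ in the $j$th set, let $Y_\xi(\mathbf x)$ be the $\xi_j$-quantile of $f_z$ at $z=e^{g_0(\mathbf x)}$. On the null set where $z\notin\Theta$, put $Y_\xi=0$. Define
$$g_\xi=\log(e^{g_0}+Y_\xi).$$
The Cox model $P_\xi$ with risk function $g_\xi$ and baseline $\tilde\Lambda$ belongs to $\mathcal P$.

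The $2n$ subjects and the two new profiles fall in distinct sets, except with probability at most $(2n+2)^2/J$. On that event, their values of $Y_\xi$ are independent given the covariates, with the densities $f_Z$. After averaging over $\xi$, the joint law of the data, the new profiles and their two values of $Y_\xi$ thus converges in total variation, as $J\to\infty$, to that of a sample from $\bar P^{2n}$ and two independent copies of $(\mathbf X,Y)$.

*Intervals.* Average the coverage guarantee over $\xi$, let $J\to\infty$, and replace $\bar P^{2n}$ by $P^{2n}$. Under $P$, the interval then contains $\psi(\mathbf X,\mathbf X')+V-V'$ with probability at least $1-\alpha-\beta/2$. It also contains $\psi(\mathbf X,\mathbf X')$ with probability at least $1-\alpha$. When it contains both, its length is at least $|V-V'|$. The claim follows from (10) with $c$ small.

*Certificates.* The first two moments of $g_\xi-g_0$ under $\mathbb P_{\mathbf X}$ are averages of $J$ independent bounded terms. Their expectations over $\xi$ are $\mathbb EV$ and $\mathbb EV^2$. Hence $\operatorname{Var}_{\mathbf X}(g_\xi-g_0)\ge c'\Omega_n/2$ with $\xi$-probability tending to one.

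Consider the event
$$\mathcal A=\{R(\hat g,g_0)\le\hat U<c\,\Omega_n\},$$
where the risk is that of $P$. For $\xi$ as above and $c$ small, Lemma 1 and the triangle inequality show that on $\mathcal A$ the risk of $\hat g$ under $P_\xi$ exceeds $\hat U$. Validity gives $P_\xi^{2n}(\mathcal A)\le\alpha$. Averaging over $\xi$ and letting $J\to\infty$ gives $\bar P^{2n}(\mathcal A)\le\alpha$, and so $P^{2n}(\mathcal A)\le\alpha+\beta/2$. Validity at $P$ now yields $\mathbb P(\hat U<c\,\Omega_n)\le2\alpha+\beta/2$. ∎

**Proof of Theorem 4.** Take $\eta\le\eta_0$ with $e^{-2\eta\Lambda_0(\tau)}\ge\varepsilon_0$. Let $Y$ be uniform on $[-\eta,\eta]$ and independent of $\mathbf X$. Give each subject event hazard $(Z+Y)\lambda_0$ and censoring hazard $(\eta-Y)\lambda_0$ on $[0,\tau)$.

The total hazard does not depend on $Y$, so the conditional law of $(T,\Delta)$ is affine in $Y$. Averaging over $Y$ therefore gives $\bar P=P$ exactly. The bounds (10) hold with $\eta^2$ in place of $\Omega_n$. Substituting $Y_\xi(\mathbf x)$ for $Y$ in both hazards gives models in the enlarged class, and the rest of the proof of Theorem 3 applies unchanged. ∎

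## References

Aalen, O. O. and Hjort, N. L. (2002). Frailty models that yield proportional hazards. *Statist. Probab. Lett.* 58, 335–342.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 3487–3524.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. B* 34, 187–220.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* 49, 403–409.

Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.* 17.

Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.

Ghosal, S., Meng, X., Sun, Y. and Li, Y. (2026). Inference for heterogeneous treatment effects with deep survival learners. arXiv:2611.23090.

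Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

Jain, A., Zhang, K. and Bates, S. (2026). Isotonic survival regression: calibrated survival distributions from deep Cox models. arXiv:2605.16571.

Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* 32, 1448–1491.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*, revised ed. American Mathematical Society.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika* 80, 557–572.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

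Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* 6, 271–292.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 1875–1897.

Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. *Ann. Statist.* 50, 1348–1375.
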